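\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textsc{Envy-Freeness up to Any Flip:}\\ A $1/2$-Approximation for Additive Goods and an Impossibility Result}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of $kn$ indivisible goods among $n$ agents with non-negative additive valuations, where everyone must get exactly $k$ goods. An allocation is envy-free up to any flip (EFFX) if, whenever one agent envies another, every one-for-one exchange between them that benefits the envious agent removes her envy. Previous approximation guarantees for EFFX needed either a common ranking of the goods or a bound $\rho$ on the ratio between the values of an agent's top $n$ goods. In particular, Mancho, Markakis and Protopapas obtained the factor $\min\{1/3,1/(\rho+1)\}$ for agents who agree on the set of the top $n$ goods, and asked whether general additive valuations admit a bounded approximation.

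We prove that a $1/2$-EFFX allocation exists in every such instance, with no agreement among the agents and no dependence on $\rho$. It can be found in pseudo-polynomial time, and a $(1/2-\varepsilon)$-EFFX allocation can be found in time polynomial in the input size and $1/\varepsilon$. We also show that some loss is unavoidable: for every $k\geq 4$, there is an instance with four agents and no exact EFFX allocation.
\end{abstract}

\section{Introduction}

Indivisible goods often cannot be divided without envy, and much of fair division is concerned with how close to envy-freeness one can get. One of the strongest relaxations is envy-freeness up to any good (EFX) \citep{GMT14,CKM19}, which tolerates envy only if deleting an arbitrary good from the envied bundle removes it. Complete allocations that approximate EFX within a constant factor are known to exist for all additive valuations \citep{PR20}.

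Much less is known when all bundles must have the same size $k$, as when players are drafted into teams. Deleting a good then produces an infeasible bundle, so \citet{BBV24} replaced deletions by \emph{flips}, in which the envious agent trades one of her goods for a better one from the envied bundle. The resulting analogue of EFX is \emph{envy-freeness up to any flip} (EFFX). It behaves quite differently from EFX. Without size constraints, an agent who gets a very valuable good can be given nothing else. Here she must get $k-1$ further goods, and if an envious agent prefers even one of them to one of her own, the approximation factor can be arbitrarily poor.

\citet{MMP25} began the study of approximate EFFX. They showed that generalized Round-Robin algorithms and the natural adaptation of envy cycle elimination give no guarantee in general. Their main theorem gives a $\min\{1/3,1/(\rho+1)\}$-EFFX allocation when the agents agree on the set of the top $n$ goods, where $\rho$ is the largest ratio between an agent's values for her best and her $n$-th best good. They also obtained $1/(\rho+2)$ without this agreement, and $1/2$ when all agents rank all goods in the same order. They left open whether general additive valuations admit a bounded approximation, and noted that the existence of exact EFFX allocations was unknown too.

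\subsection{Contribution}

We answer both questions. Throughout, valuations are non-negative and additive.

\begin{itemize}[leftmargin=*]
\item \textbf{A $1/2$-approximation for all instances.} In Section~\ref{sec:alg} we prove that a $1/2$-EFFX allocation always exists (Theorem~\ref{thm:main}). Compared with the main theorem of \citet{MMP25}, this removes the agreement assumption, removes the dependence on $\rho$, and raises the constant from $1/3$ to $1/2$. The factor equals the one they obtained under a common ranking. Our algorithm reaches $1/2-\varepsilon$ with a number of arithmetic operations polynomial in $n$, $k$ and $1/\varepsilon$. For exactly $1/2$, our time bound is pseudo-polynomial, and polynomial when $k$ is fixed. The pairwise envy bounds in their theorem can be met simultaneously (Corollary~\ref{cor:rho}).
\item \textbf{Exact EFFX can fail.} In Section~\ref{sec:imp} we give, for each $k\geq 4$, an instance with four agents and two distinct valuations that has no EFFX allocation (Theorem~\ref{thm:imp}).
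\end{itemize}

Our algorithm builds on the work of \citet{CKMS21} on EFX with charity. From it we take the use of minimal envied subsets, exchanges with the pool of unallocated goods, improving cycles through the sources of the envy graph, and the $(1+\varepsilon)$ relaxation of envy that speeds up convergence. Letting envious agents choose before the agents they envy is the idea behind the privileged agents of \citet{MMP25}. What we add is an invariant, weaker than EFX, on bundles of at most $k-1$ goods, and a matching argument that either improves these bundles or completes some of them to size $k$. The counterexample adapts an instance of \citet{HSVX23} with goods and chores.

\subsection{Further related work}

Equal-sized bundles were studied for the max-min objective by \citet{FGM14}. Exact EFFX allocations exist for two agents, for identical valuations and for binary valuations \citep{BBV24}, and also for $k=2$ \citep{MMP25}. Bounds on envy in terms of swaps are also considered by \citet{EGL25}. For non-additive valuations, \citet{CRDS26} show that there may be no equal-sized allocation in which each envy can be removed by some swap. Their existence results for other notions also pass through bundles that are one item short, within a topological argument.

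Without size constraints, the approximation factor for EFX under additive valuations has risen from $1/2$ \citep{PR20} to about $0.618$ \citep{AMN20} and recently to $1/\sqrt2$ \citep{HV26}. Under assignment constraints, \citet{BKSS23} obtain a version of EFX that may leave goods unallocated. These results do not apply to our problem, where each agent gets exactly $k$ goods and none may be left over.

\section{Preliminaries}\label{sec:prel}

Let $N=\{1,\dots,n\}$ be the agents and let $M$ be a set of $m=kn$ items, with $n,k\geq 2$. Agent $i$ has a value $v_i(g)\geq 0$ for each item $g$, and $v_i(B)=\sum_{g\in B}v_i(g)$ for $B\subseteq M$. An \emph{allocation} is a partition $(A_1,\dots,A_n)$ of $M$ with $|A_i|=k$ for all $i$. We omit the braces around singletons. Agent $i$ \emph{envies} agent $j$ if $v_i(A_i)<v_i(A_j)$. A pair $(a,b)\in A_i\times A_j$ with $v_i(b)>v_i(a)$ is a \emph{rational flip} for $i$.

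\begin{definition}[\citealp{BBV24,MMP25}]
Fix an allocation, agents $i\neq j$, and $\gamma\in(0,1]$. Agent $i$ is
\begin{itemize}[noitemsep]
\item \emph{$\gamma$-EF} towards $j$ if $v_i(A_i)\geq\gamma\, v_i(A_j)$;
\item \emph{$\gamma$-EFFX} towards $j$ if she does not envy $j$, or if all her rational flips $(a,b)\in A_i\times A_j$ satisfy
\[
v_i(A_i\cup b\setminus a)\geq\gamma\, v_i(A_j\cup a\setminus b).
\]
\end{itemize}
The allocation is $\gamma$-EF or $\gamma$-EFFX if the corresponding condition holds for all $i\neq j$. EFFX means $1$-EFFX.
\end{definition}

Requiring the inequality with $\gamma=1$ for just one rational flip gives the weaker notion EFF1.

\subsection{Warming-up: Two ways to control a flip}

A rational flip raises $i$'s value for her own bundle and lowers her value for the other one. This gives the first way, which was already used by \citet{MMP25}.

\begin{lemma}\label{lem:ef}
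If $i$ is $\gamma$-EF towards $j$, then she is $\gamma$-EFFX towards $j$.
\end{lemma}

Lemma~\ref{lem:ef} alone cannot yield a constant factor, since one item may be worth far more than all the others together. The second way limits which flips are rational. We say that $A_i$ \emph{dominates} a set $F$ if $v_i(a)\geq v_i(f)$ for all $a\in A_i$ and $f\in F$.

\begin{lemma}\label{lem:dom}
Let $i\ne j$, and suppose that $A_j$ is the disjoint union of a non-empty set $X$ and a set $F$ dominated by $A_i$. Then every rational flip $(a,b)\in A_i\times A_j$ for $i$ has $b\in X$ and satisfies
\[
v_i(A_j\cup a\setminus b)\leq v_i(X\setminus b)+v_i(A_i).
\]
\end{lemma}

\begin{proof}
Since $v_i(b)>v_i(a)$, domination gives $b\notin F$. Since $|F|\leq k-1=|A_i\setminus a|$, it also gives $v_i(F)\leq v_i(A_i\setminus a)$. Hence $v_i(A_j\cup a\setminus b)=v_i(X\setminus b)+v_i(F)+v_i(a)\leq v_i(X\setminus b)+v_i(A_i)$.
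\end{proof}

We will also need a standard variant of Hall's theorem, proved in Appendix~\ref{app:hall}.

\begin{lemma}\label{lem:hall}
Let $S\subseteq N$, and for each $j\in S$ let $W_j\subseteq M$ and $d_j\in\{1,\dots,k-1\}$. In polynomial time, one can find one of the following.
\begin{enumerate}[label=\textup{(H\arabic*)},leftmargin=*]
\item Pairwise disjoint sets $G_j\subseteq W_j$ with $|G_j|=d_j$, for $j\in S$.
\item A non-empty set $T\subseteq S$ and pairwise disjoint sets $G_j\subseteq W_j$ with $|G_j|\leq d_j$, for $j\in T$, such that $\bigcup_{j\in T}G_j=\bigcup_{j\in T}W_j$.
\end{enumerate}
If $S=\emptyset$, then \textup{(H1)} holds vacuously.
\end{lemma}

\section{An algorithm for general additive valuations}\label{sec:alg}

The algorithm has a parameter $\lambda\geq1$. Taking $\lambda=1$ gives the best approximation, and larger values serve only to reduce the running time.

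We maintain disjoint sets $X_1,\dots,X_n$, called \emph{cores}, with $1\leq|X_i|\leq k-1$. The remaining items form the \emph{pool} $P$. For each agent $i$, let $a_i$ be an item of $X_i$ that she values least, and put
\[
t_i=\lambda\, v_i(X_i),\qquad d_i=k-|X_i|.
\]
These quantities always refer to the current cores. Agent $i$ \emph{covets} a set $B$ if $v_i(B)>t_i$. An item $g$ is \emph{light} for $i$ if $v_i(g)\leq t_i/(k-1)$, and \emph{heavy} for $i$ otherwise.

\begin{definition}[Safe sets]\label{def:safe}
A set $B$ is \emph{safe} for agent $i$ if at least one of the following holds.
\begin{enumerate}[label=\textup{(S\arabic*)},leftmargin=*,noitemsep]
\item $v_i(B\setminus b)\leq t_i$ for every $b\in B$.
\item The items of $B$ that are heavy for $i$ are together worth at most $t_i$ to her.
\end{enumerate}
The cores are \emph{valid} if they are pairwise disjoint, each has between $1$ and $k-1$ items, and each is safe for every agent.
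\end{definition}

For $\lambda=1$, condition (S1) is the usual EFX condition. We obtain it by trimming, as in \citet{CKMS21}. Let $B$ be coveted by some agent in $R\subseteq N$. The procedure $\textsc{Trim}(B,R)$ deletes items one at a time, for as long as some deletion leaves a set that is still coveted by an agent in $R$. Its output is coveted by an agent in $R$, and is therefore non-empty. It satisfies (S1) for all agents in $R$.

Algorithm~\ref{alg:main} runs in \emph{passes}. A pass first checks whether anyone covets a set of at most $k-1$ pool items. If nobody does, it tries to complete the cores to bundles of size $k$, one group of agents at a time. An agent whose bundle has been completed is \emph{settled}. We write $R$ for the unsettled agents, $Q$ for the unused pool items, and $S$ for the agents of $R$ whose cores are coveted by nobody in $R$. Each $j\in S$ asks for $d_j$ items from the set
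\begin{equation}\label{eq:W}
W_j=\{g\in Q:\ v_j(g)>v_j(a_j)/d_j\}.
\end{equation}
The cutoff in \eqref{eq:W} is chosen so that both outcomes of Lemma~\ref{lem:hall} are useful.

\begin{itemize}[leftmargin=*]
\item \emph{All requests can be met.} Each $j\in S$ then gains by trading the single item $a_j$ for her $d_j$ requested items. We use these trades to improve some cores, discard the bundles completed so far, and begin a new pass.
\item \emph{A group $T$ can hold all the items in its sets $W_j$.} We then settle the agents of $T$. They give up no core item, so nothing new enters $Q$. We will see that every item left in $Q$ is light for them and dominated by their bundles.
\end{itemize}

\begin{algorithm}[t]
\caption{Improving and completing cores}\label{alg:main}
\begin{algorithmic}[1]
\For{$i=1,\dots,n$}
  \State $X_i\gets\{g\}$, where $g$ is a favorite item of $i$ among those not yet taken
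\EndFor
\Loop \Comment{Each iteration is a pass}
  \State $P\gets M\setminus\bigcup_{i\in N}X_i$
  \If{some agent covets a set $B\subseteq P$ with $|B|\leq k-1$}\label{line:pool}
    \State $B'\gets\textsc{Trim}(B,N)$; let $i$ be an agent who covets $B'$
    \State $X_i\gets B'$ and start a new pass \Comment{Pool update}
  \EndIf
  \State $R\gets N$; $Q\gets P$
  \While{$R\neq\emptyset$}
    \State $S\gets\{j\in R:\text{no agent in $R$ covets }X_j\}$
    \State Apply Lemma~\ref{lem:hall} to $(W_j,d_j)_{j\in S}$, with $W_j$ as in \eqref{eq:W}
    \If{the outcome is (H1)}
      \State $B_j\gets(X_j\setminus a_j)\cup G_j$ for all $j\in S$
      \If{there is $j\in S$ such that no agent in $R$ covets $B_j$}
        \State $X_j\gets B_j$ for one such $j$ \Comment{Local update}
      \Else
        \State $O_j\gets\textsc{Trim}(B_j,R)$ for $j\in S$; \ $O_j\gets X_j$ for $j\in R\setminus S$
        \State For each $j\in R$, let $c(j)$ be an agent in $R$ who covets $O_j$
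        \State Find a cycle $C$ of the map $c:R\to R$, possibly of length one
        \State $X_{c(j)}\gets O_j$ for all $j\in C$ simultaneously \Comment{Cycle update}
      \EndIf
      \State Start a new pass
    \Else \Comment{Outcome (H2): settle the group $T$}
      \State $A_j\gets X_j\cup G_j$ for all $j\in T$; \ $Q\gets Q\setminus\bigcup_{j\in T}G_j$
      \For{$j\in T$, one agent after another}
        \State Move the $k-|A_j|$ items of $Q$ that $j$ values most from $Q$ to $A_j$\label{line:fill}
      \EndFor
      \State $R\gets R\setminus T$
    \EndIf
  \EndWhile
  \State \Return $(A_1,\dots,A_n)$
\EndLoop
\end{algorithmic}
\end{algorithm}

When $S=\emptyset$, the cycle update just rotates whole cores, as in the envy cycle elimination of \citet{LMMS04}.

\begin{theorem}\label{thm:main}
For all non-negative additive valuations and every $\lambda\geq1$, Algorithm~\ref{alg:main} terminates and returns a $\frac{1}{2\lambda}$-EFFX allocation. Moreover:
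\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item With $\lambda=1$, the allocation is $1/2$-EFFX. The running time is pseudo-polynomial for integer values, and polynomial for every fixed $k$.
\item With $\lambda=1+\varepsilon$, where $0<\varepsilon<1/2$, the allocation is $(1/2-\varepsilon)$-EFFX. The number of arithmetic operations and comparisons is polynomial in $n$, $k$ and $1/\varepsilon$.
\end{enumerate}
\end{theorem}

\subsection{Analysis of the algorithm}

The proof rests on four lemmas. Note that a pass ends as soon as an update is made, so the cores and the thresholds $t_i$ are constant until the end of the pass.

\begin{lemma}\label{lem:safe}
Let $B$ be safe for agent $i$.
\begin{enumerate}[label=\textup{(\roman*)},noitemsep]
\item If $t_i$ increases, then $B$ stays safe for $i$.
\item If $a\in B$ and every item of a set $G$ is light for $i$, then every subset of $(B\setminus a)\cup G$ is safe for $i$.
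\end{enumerate}
\end{lemma}

\begin{proof}
Increasing $t_i$ relaxes the bounds in (S1) and (S2) and creates no new heavy items, which proves (i). For (ii), the heavy items of such a subset all lie in $B\setminus a$. If $B$ satisfies (S1), their total value is at most $v_i(B\setminus a)\leq t_i$. If $B$ satisfies (S2), the same bound is immediate. In both cases the subset satisfies (S2).
\end{proof}

The next lemma describes what is left once an agent has been settled.

\begin{lemma}\label{lem:settled}
Consider a pass that starts with valid cores. Then $Q$ always has enough items for line~\ref{line:fill}. Moreover, if agent $i$ is settled in some iteration of the while-loop, then from the end of that iteration until the end of the pass,
\begin{enumerate}[label=\textup{(\roman*)},noitemsep]
\item every item of $Q$ is light for $i$, and
\item $A_i$ dominates $Q$.
\end{enumerate}
\end{lemma}

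\begin{proof}
Initially $|Q|=kn-\sum_j|X_j|=\sum_j d_j$, and settling agent $j$ uses exactly $d_j$ items, because $|G_j|\le d_j$. So $Q$ never runs short.

Let $T$ be the group containing $i$, and let $g$ be in $Q$ after $T$ is settled. By (H2), all of $W_i$ was removed from $Q$. Since $Q$ only shrinks during a pass, we get
\begin{equation}\label{eq:left}
v_i(g)\leq v_i(a_i)/d_i.
\end{equation}
Put $r=|X_i|$, so that $d_i=k-r$ and $v_i(a_i)\leq v_i(X_i)/r$. Since $1\leq r\leq k-1$, we have $r(k-r)-(k-1)=(r-1)(k-1-r)\geq0$. Therefore
\[
v_i(g)\leq\frac{v_i(X_i)}{r(k-r)}\leq\frac{t_i}{k-1},
\]
which proves (i).

For (ii), consider the three kinds of items in $A_i$. An item of $X_i$ is worth at least $v_i(a_i)\geq v_i(a_i)/d_i$ to $i$, and an item of $G_i\subseteq W_i$ is worth more than $v_i(a_i)/d_i$. By \eqref{eq:left}, both are worth at least $v_i(g)$. The remaining items were chosen by $i$ in line~\ref{line:fill} while $g$ was available, so they too are worth at least $v_i(g)$.
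\end{proof}

Local and cycle updates take only the unsettled agents into account. Lemmas~\ref{lem:safe} and~\ref{lem:settled} together ensure that the new cores are safe for the settled agents as well.

\begin{lemma}\label{lem:invariant}
Every pass starts with valid cores, and all updates are well defined. An update does not decrease $v_i(X_i)$ for any agent $i$, and increases it for at least one. In a pool or cycle update, every agent who receives a new core coveted it before the update.
\end{lemma}

\begin{proof}
The initial cores are distinct singletons, and a singleton satisfies (S1) for everyone. Now consider a pass that starts with valid cores and ends with an update. In each case below, no agent's value decreases. By Lemma~\ref{lem:safe}(i), it is therefore enough to check the safety of the new cores, and to do so with the old thresholds.

\emph{Pool update.} The set $B'$ is a non-empty subset of the pool with at most $k-1$ items. It satisfies (S1) for all agents, and its recipient covets it.

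The other two updates follow outcome (H1). For $j\in S$, the set $B_j$ has $|X_j|-1+d_j=k-1$ items. Each of the $d_j\geq1$ items of $G_j$ is worth more than $v_j(a_j)/d_j$ to $j$, so
\begin{equation}\label{eq:gain}
v_j(B_j)>v_j(X_j).
\end{equation}
By Lemma~\ref{lem:settled}(i), the items of $G_j\subseteq Q$ are light for every agent in $N\setminus R$. Applying Lemma~\ref{lem:safe}(ii) to the safe set $X_j$ shows that
\begin{equation}\label{eq:outside}
\text{every subset of $B_j$ is safe for every agent in $N\setminus R$.}
\end{equation}

\emph{Local update.} The new core $B_j\subseteq X_j\cup P$ is disjoint from the other cores. No agent in $R$ covets it, so it satisfies (S1) for these agents. It is safe for the others by \eqref{eq:outside}. Agent $j$ gains by \eqref{eq:gain}.

\emph{Cycle update.} Each set $O_j$ is coveted by an agent in $R$. For $j\in S$ this holds because $B_j$ is coveted by an agent in $R$ and trimming preserves this. For $j\in R\setminus S$ it holds by the definition of $S$. So $c$ is well defined, and as a map from a finite non-empty set to itself, it has a cycle $C$.

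Each $O_j$ has between $1$ and $k-1$ items. For $j\in S$, it satisfies (S1) for the agents in $R$ and is safe for the others by \eqref{eq:outside}. For $j\in R\setminus S$, it is an old core, and so is safe for everyone. We have $O_j\subseteq X_j\cup G_j$ for $j\in S$, and the sets $G_j$ are disjoint subsets of the pool. Hence the sets $O_j$ with $j\in C$ are disjoint from one another and from the cores of the agents outside $C$. Finally, $c$ permutes $C$. Every agent in $C$ thus receives exactly one new core, which she covets, and all other agents keep their cores.
\end{proof}

The last lemma bounds the running time. Its proof is a counting argument, given in Appendix~\ref{app:time}.

\begin{lemma}\label{lem:time}
Each pass uses a number of arithmetic operations and comparisons polynomial in $n$ and $k$. The number of updates is at most $nm^{k-1}$. It is at most $\sum_i v_i(M)$ if all values are integers, and it is $O\big(n^2m^2(1+\log_\lambda k)\big)$ if $\lambda>1$.
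\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:time}, some pass makes no update. That pass settles all agents and returns $n$ disjoint bundles of size $k$, which form an allocation. All notation below refers to this last pass. Write $F_j=A_j\setminus X_j$, so that $F_j\subseteq P$ and $|F_j|\leq k-1$.

Fix agents $i\neq j$. Since $X_i\subseteq A_i$, we have $t_i\leq\lambda\, v_i(A_i)$. By Lemma~\ref{lem:ef}, agent $i$ is therefore $\frac1{2\lambda}$-EFFX towards $j$ whenever
\begin{equation}\label{eq:goal}
v_i(A_j)\leq 2t_i.
\end{equation}

\noindent\textbf{Case 1:} \emph{Agent $i$ is settled in the same group as $j$, or in a later one.}

At the start of the iteration that settles $j$, we have $i\in R$ and $j\in S$. Hence $v_i(X_j)\leq t_i$. The test in line~\ref{line:pool} failed in this pass, so $v_i(F_j)\leq t_i$. Adding the two bounds gives \eqref{eq:goal}.

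\medskip
\noindent\textbf{Case 2:} \emph{Agent $i$ is settled in an earlier group than $j$.}

The items of $F_j$ were still in $Q$ after $i$'s group was settled. By Lemma~\ref{lem:settled}, they are light for $i$, and $A_i$ dominates $F_j$. By Lemma~\ref{lem:invariant}, the core $X_j$ is safe for $i$.

\smallskip
\noindent\emph{Subcase 2a: $X_j$ satisfies \textup{(S2)} for $i$.} All heavy items of $A_j$ lie in $X_j$, so they are together worth at most $t_i$. If $A_j$ has a heavy item, then it has at most $k-1$ light items, which add at most $t_i$. If it has none, then $v_i(A_j)\leq kt_i/(k-1)\leq2t_i$. Either way, \eqref{eq:goal} holds.

\smallskip
\noindent\emph{Subcase 2b: $X_j$ satisfies \textup{(S1)} for $i$.} Let $(a,b)\in A_i\times A_j$ be a rational flip for $i$. By Lemma~\ref{lem:dom}, we have $b\in X_j$ and
\[
v_i(A_j\cup a\setminus b)\leq v_i(X_j\setminus b)+v_i(A_i)\leq t_i+v_i(A_i)\leq 2\lambda\, v_i(A_i)\leq2\lambda\, v_i(A_i\cup b\setminus a).
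\]

In every case, $i$ is $\frac1{2\lambda}$-EFFX towards $j$. Statements (a) and (b) now follow from Lemma~\ref{lem:time}, together with $\frac{1}{2(1+\varepsilon)}\geq\frac12-\varepsilon$ and $\log_{1+\varepsilon}k=O(\varepsilon^{-1}\log k)$.
\end{proof}

\begin{remark}
For $\lambda=1$ the analysis is tight. Take $k=3$ and two agents who both value the items $g_1,\dots,g_6$ at $1,1,1-\delta,\delta,0,0$, where $0<\delta<1/2$. Starting from the cores $\{g_1\}$ and $\{g_2\}$, there is no pool update, and $W_1=W_2=\{g_3\}$. The algorithm may settle $T=\{1\}$ first, and it then returns $A_1=\{g_1,g_3,g_4\}$ and $A_2=\{g_2,g_5,g_6\}$. The flip $(g_5,g_4)$ leaves agent $2$ with the ratio $(1+\delta)/(2-\delta)$, which tends to $1/2$ as $\delta\to0$.
\end{remark}

\subsection{Bounded ratio among the best items}

The main theorem of \citet[Theorem~4.7]{MMP25} also bounds envy before any flip. Call an instance \emph{$\rho$-bounded} if every agent values her best item at most $\rho$ times her $n$-th best item. For $\rho$-bounded instances in which the agents agree on the top $n$ items, their theorem makes each agent $i$, towards each other agent, either $1/3$-EF, or both $1/(\rho+1)$-EF and EFF1. Our allocation retains this property without the agreement, and with EFFX in place of EFF1.

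\begin{corollary}\label{cor:rho}
Run Algorithm~\ref{alg:main} with $1\leq\lambda\leq1+1/k$ on a $\rho$-bounded instance. Then for all $i\neq j$, agent $i$ is $1/3$-EF towards $j$, or she is both $1/(\rho+1)$-EF and EFFX towards $j$.
\end{corollary}

\begin{proof}
We follow the cases in the proof of Theorem~\ref{thm:main}. In Case~1 and Subcase~2a, we have $v_i(A_j)\leq2\lambda\, v_i(A_i)\leq3v_i(A_i)$. In Subcase~2b, domination shows that each item of $F_j$ is worth at most $v_i(A_i)/k$ to $i$.

If $X_j$ contains two distinct items $b$ and $b'$, then $v_i(X_j)\leq v_i(X_j\setminus b)+v_i(X_j\setminus b')\leq2t_i$ and $|F_j|\leq k-2$. Hence $v_i(A_j)\leq(2\lambda+1-2/k)\,v_i(A_i)\leq3v_i(A_i)$.

If $X_j$ is a single item, then $i$ is EFFX towards $j$ by Lemma~\ref{lem:dom}. Her initial core is at least as good as her $n$-th best item, and her value never decreases. Hence $v_i(X_j)\leq\rho\, v_i(A_i)$, and so $v_i(A_j)\leq(\rho+1)\,v_i(A_i)$.
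\end{proof}

\section{Exact EFFX allocations need not exist}\label{sec:imp}

We now show that the factor in Theorem~\ref{thm:main} cannot be raised to $1$. We start from the seven-item instance with which \citet[Theorem~2]{HSVX23} ruled out EFX for mixtures of goods and chores. We pad it with neutral items and add a constant to all values, so that none is negative. \citet{Aziz26} uses a similar padding and shift for pairwise maximin shares. The case analysis is adapted from that of \citeauthor{HSVX23}, with flips in place of deletions.

\begin{theorem}\label{thm:imp}
For every $k\geq4$, there is an instance with four agents and two distinct non-negative additive valuations that has no $\gamma$-EFFX allocation for any $\gamma>1-\frac{1}{64k+8}$. In particular, it has no EFFX allocation.
\end{theorem}

\begin{proof}
There are seven \emph{special} items, namely $h$ and the items of $Y=\{y_1,y_2,y_3\}$ and $Z=\{z_1,z_2,z_3\}$. The other $4k-7$ items are \emph{neutral}. Table~\ref{tab:imp} gives the values. We call the items of $Y$ \emph{bad} for agents $1$ and $2$, and the items of $Z$ \emph{bad} for agents $3$ and $4$.

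\begin{table}[ht]
\centering
\begin{tabular}{l|c|ccc|ccc|c}
 & $h$ & $y_1$ & $y_2$ & $y_3$ & $z_1$ & $z_2$ & $z_3$ & neutral\\ \hline
$v_1=v_2$ & 72 & 48 & 32 & 0 & 63 & 62 & 60 & 64\\
$v_3=v_4$ & 72 & 63 & 62 & 60 & 48 & 32 & 0 & 64
\end{tabular}
\caption{An instance with no EFFX allocation.}\label{tab:imp}
\end{table}

Put $w_i(g)=v_i(g)-64$. This equals $-16,-32,-64$ on the items that are bad for $i$, it equals $8$ on $h$, and it equals $-1,-2,-4$ on the other special items. Fix an allocation. If $A_i\cup A_j$ contains a special item, let $e_{ij}$ be the one with the largest $|w_i|$. The bundles have equal size, so $v_i(A_j)-v_i(A_i)=w_i(A_j)-w_i(A_i)$. This is a signed sum of distinct powers of two, and it has the sign of its term of largest magnitude. Thus $i$ envies $j$ exactly when $e_{ij}=h\in A_j$ or $e_{ij}\in A_i\setminus h$.

When $i$ envies $j$, call a rational flip between them \emph{useless} if it does not involve $e_{ij}$. After a useless flip, $i$ still prefers $j$'s bundle, by at least $1$. No bundle is worth more than $64k+8$, so this flip violates $\gamma$-EFFX for every $\gamma>1-\frac1{64k+8}$. Suppose then, for a contradiction, that the allocation has no useless flip. We first derive three facts.
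\begin{enumerate}[label=(\roman*),noitemsep]
\item If $i$ holds an item that is bad for her, then she holds no other item of $Y\cup Z$.
\item If $i$ holds an item that is bad for her, then the bundle containing $h$ contains an item that is bad for $i$.
\item If $i$ holds two items of $Y\cup Z$ and does not hold $h$, then every bundle contains a special item.
\end{enumerate}
For (i) and (ii), let $A_j$ be any bundle with no item that is bad for $i$. At least one exists, as there are four bundles and three such items. Then $e_{ij}$ is a bad item in $A_i$, so $i$ envies $j$. Let $a\in A_i\setminus e_{ij}$. If $h\in A_j$, then $(a,h)$ is useless. Hence $h\notin A_j$, which proves (ii). It follows that $A_j$ has at most three special items, and since $k\geq4$, it has a neutral item $b$. If $a\in Y\cup Z$, then $(a,b)$ is useless, which proves (i). For (iii), suppose that $A_j$ has only neutral items. Then $i$ envies $j$, and she holds an item of $Y\cup Z$ other than $e_{ij}$. Flipping it with a neutral item is useless.

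By symmetry, we may assume that $h\in A_1$.

\medskip
\noindent\textbf{Case 1:} $A_1\cap Z=\emptyset$. By (ii), agents $3$ and $4$ hold no item of $Z$, so $Z\subseteq A_2$. By (iii) applied to agent $2$, both $A_3$ and $A_4$ contain a special item, which must belong to $Y$. So $A_1$ has at most two special items, and it contains a neutral item $b$. Since $A_3\cup A_1$ contains no item of $Z$, we have $e_{31}=h$, and agent $3$ envies agent $1$. For $y\in A_3\cap Y$, the flip $(y,b)$ is useless.

\medskip
\noindent\textbf{Case 2:} $A_1\cap Z\neq\emptyset$. By (i) applied to agent $1$, we have $A_1\cap Y=\emptyset$. By (ii) applied to agent $2$, we then have $A_2\cap Y=\emptyset$. So agent $3$ or agent $4$ holds two items of $Y$. By (iii), the bundle $A_2$ contains a special item $z$, which must belong to $Z$. So $A_1$ has at most three special items, and it contains a neutral item $b$. Since $A_2\cup A_1$ contains no item of $Y$, we have $e_{21}=h$, and agent $2$ envies agent $1$. The flip $(z,b)$ is useless.

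\medskip
Both cases contradict our assumption, so every allocation has a useless flip.
\end{proof}

\section{Conclusions}

For non-negative additive valuations and equal-sized bundles, $1/2$-EFFX can always be achieved, while exact EFFX cannot. By Theorems~\ref{thm:main} and~\ref{thm:imp}, the best factor that holds for all instances lies between $1/2$ and $263/264$. We have not optimized the upper bound, and narrowing this gap is the main remaining question. We also do not know whether the factor $1/2$ itself can be reached in polynomial time when $k$ is part of the input. Finally, our counterexample does not decide whether exact EFFX allocations exist for three agents, for $k=3$, or under a common ranking.

\appendix

\section{Missing proof from Section~\ref{sec:prel}}\label{app:hall}

\begin{proof}[Proof of Lemma~\ref{lem:hall}]
Choose pairwise disjoint sets $G_j\subseteq W_j$ with $|G_j|\leq d_j$, for $j\in S$, that maximize $\sum_j|G_j|$. This is a maximum bipartite matching problem with $d_j$ copies of each agent $j$. If $|G_j|=d_j$ for all $j\in S$, we have (H1).

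Otherwise, pick $j_0$ with $|G_{j_0}|<d_{j_0}$. Draw an arc from $j$ to $j'$ whenever $W_j\cap G_{j'}\neq\emptyset$, and let $T$ consist of $j_0$ and all agents reachable from her. Let $j\in T$ and $g\in W_j$. Suppose that $g$ lies in none of the chosen sets, and take a simple path $j_0,j_1,\dots,j_\ell=j$. For each $s<\ell$, move one item of $W_{j_s}\cap G_{j_{s+1}}$ from $G_{j_{s+1}}$ to $G_{j_s}$, and then add $g$ to $G_j$. This increases $|G_{j_0}|$ by one and leaves all other sizes unchanged, contradicting maximality. So $g\in G_{j'}$ for some $j'$, and $j'\in T$ because there is an arc from $j$ to $j'$. Hence $\bigcup_{j\in T}W_j\subseteq\bigcup_{j\in T}G_j$. The reverse inclusion holds since $G_j\subseteq W_j$, and (H2) follows.
\end{proof}

\section{Missing proof from Section~\ref{sec:alg}}\label{app:time}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
For the test in line~\ref{line:pool}, it suffices to examine each agent's best $\min\{k-1,|P|\}$ pool items. Each iteration of the while-loop either ends the pass or settles at least one agent, so a pass has at most $n$ of them. Trimming, applying Lemma~\ref{lem:hall} and finding a cycle of $c$ each take polynomially many operations. This proves the first claim.

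By Lemma~\ref{lem:invariant}, the values $v_i(X_i)$ never decrease, and each update increases at least one of them. There are at most $m^{k-1}$ non-empty sets of at most $k-1$ items, so there are at most $nm^{k-1}$ updates. With integer values, each update raises $\sum_i v_i(X_i)$ by at least one, so there are at most $\sum_i v_i(M)$ updates.

Now let $\lambda>1$. We first count the pool and cycle updates. Fix an agent $i$, and let $u_1,u_2,\dots$ be her values for the successive cores that she receives in such updates. She covets each of these cores before receiving it, so $u_1>0$ and $u_{s+1}>\lambda u_s$ for all $s$. A core whose best item is $g$ has value in the interval $[v_i(g),k\,v_i(g)]$. There are at most $m$ such intervals, and each contains at most $1+\log_\lambda k$ terms of the sequence. Summing over the agents, there are at most $nm(1+\log_\lambda k)$ pool and cycle updates.

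Next, consider a run of consecutive local updates, and fix an agent $j$. During the run, her core changes only in her own updates. After the first of them, $|X_j|=k-1$ and $d_j=1$. Each later one therefore replaces a least valuable item of $X_j$ by a strictly better item. From then on, the minimum value of an item in $X_j$ does not decrease, and an entering item must be worth strictly more than this minimum. So an item dropped in one of these later updates cannot return to $X_j$ during the run. Since $X_j$ stays non-empty, there are at most $m-1$ later updates. The run thus has at most $m$ updates per agent, and at most $nm$ in total.

The maximal runs are separated by pool or cycle updates, so the total number of updates is $O\big(n^2m^2(1+\log_\lambda k)\big)$.
\end{proof}

\end{document}
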